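# Exact Max-kernel Search for All Smooth Kernels with One Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact max-kernel search over $n$ arbitrary points in a fixed dimension, for kernels that are smooth and otherwise unrestricted. We measure the hardness of a query distribution by one number $\kappa$, the *gradient concentration constant*. We then build, in $O(n\log^2 n)$ expected time, a linear-size index that depends on neither the kernel nor the queries. A branch-and-bound search on this index always returns an exact maximizer, and takes $O(\kappa\log(2n/\kappa))$ expected time for $\kappa\le n$. A matching lower bound shows that this is optimal in both parameters for algorithms that treat the kernel as an oracle. The kernel need not be Mercer, algebraic, concave or of finite rank. In particular, every smooth nondegenerate Mercer kernel has logarithmic smoothed query time on every dataset and for every query.

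## 1 Introduction

**Max-kernel search.** Given a reference set $S$ of $n$ objects, a similarity function $\mathcal K$ and a query $q$, the max-kernel search (MKS) problem asks for
$$\arg\max_{r\in S}\mathcal K(q,r).$$
Curtin, Ram and Gray [1] sought a single exact method that works across kernels and runs in logarithmic time. Their algorithm FastMKS searches a cover tree [2] in the feature space. Its bound is $O(c^{12}\gamma^2\log n)$, where $c$ is the expansion constant and $\gamma$ is their directional concentration constant. They left two problems open: an analysis that does not assume bounded $\gamma$, and a method for similarities that are not Mercer kernels.

The first problem is a pressing one, because $\gamma=n$ for every strictly positive definite kernel (Section 2). We address both problems for smooth kernels on points of fixed dimension. The dataset is arbitrary. Some randomness in the query is required, and we determine how the cost depends on it.

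**Why general kernels are harder.** For the linear kernel and for Euclidean nearest-neighbor search, the queries with a given answer form a convex polytope. For a general kernel this region may be curved and disconnected. The function $\mathcal K(q,\cdot)$ may have many local maxima, and it ranges over an infinite-dimensional space, so no linearization reduces the problem to one of bounded dimension.

**Contributions.** Let $S\subset[0,1]^d$ with $d$ fixed. We give:

- A measure of hardness $\kappa$, which bounds the density of the normalized gradient of $\mathcal K(q,\cdot)$ at each single reference point.
- An index of size $O(n)$, built from $S$ alone, that serves all smooth kernels at once.
- An exact search that uses only kernel values and takes $O(\kappa\log(2n/\kappa))$ expected time, with a matching lower bound.
- Logarithmic smoothed query time for every smooth nondegenerate Mercer kernel, and logarithmic expected time for unperturbed random queries whenever the mixed Hessian of $\mathcal K$ has full rank.
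- Extensions to arbitrary per-object offsets and to top-$k$ search.

### 1.1 Related work

For worst-case queries, the standard exact structures of near-linear size have polynomial query time. It is roughly $n^{1-1/\lfloor d/2\rfloor}$ for the linear kernel [3], and roughly $n^{1-1/d}$ for range searching with algebraic functions of bounded degree [4]. Chen [5] showed that, under the Strong Exponential Time Hypothesis, the offline problem for the linear kernel needs $n^{2-o(1)}$ time already in dimension $2^{O(\log^* n)}$.

Classical logarithmic bounds restrict the data, which are taken to be random [6] or of bounded expansion [2]. Har-Peled and Kumar [7] and Abdelkader et al. [8] handle broad classes of non-Euclidean distances, but approximately and with an index built for the distance at hand. Certified black-box optimization [9] finds approximate maximizers over a continuous domain. We know of no earlier exact logarithmic bound for arbitrary data and general smooth kernels.

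Several of our ingredients are borrowed. Lemma 2.1 is the fixed-point condition for projected gradient steps, called $L$-stationarity by Beck and Eldar [10]. The related device of convexifying by a quadratic is standard in optimal transport and is used in [8]. The covering argument behind our index follows the pattern of Caffarelli and Gutiérrez [11] for sections of convex functions, and of Bárány and Larman [12] for caps. Arya, da Fonseca and Mount [13] turned coverings of the latter kind into a search hierarchy for approximate polytope membership. The smoothed model is due to Spielman and Teng [14], and the lower bound uses the nested-interval hiding of Nemirovski and Yudin [15].

**This paper.** Section 2 defines $\kappa$ and relates MKS to the Euclidean Voronoi diagram of $S$. Section 3 describes the index, Section 4 the search, and Section 5 the upper and lower bounds. Section 6 bounds $\kappa$ for concrete classes of kernels, and Section 7 gives the extensions. The appendices contain the construction of the index and the proof of the lower bound.

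## 2 Max-kernel search with smooth kernels

Throughout, $S\subset[0,1]^d$ consists of $n\ge2$ distinct points, and $O(\cdot)$ hides factors depending only on $d$. We work in the real RAM with uniform random reals. A kernel evaluation at any point of $[0,1]^d$ costs unit time. We write $F(r)=\mathcal K(q,r)$.

**Definition 2.1.** A differentiable function $F:[0,1]^d\to\mathbb R$ is *admissible with bound* $L>0$ if, for all $r,r'\in[0,1]^d$,
$$\|\nabla F(r)\|_\infty\le L\qquad\text{and}\qquad\|\nabla F(r)-\nabla F(r')\|\le L\|r-r'\|.$$

Each query comes with such a bound $L$, which may depend on the query. For a Mercer kernel $\mathcal K(q,r)=\langle\varphi(q),\varphi(r)\rangle$ with a $C^2$ feature map $\varphi$, Cauchy–Schwarz shows that a fixed multiple of $\sqrt{\mathcal K(q,q)}$ will do. This is the quantity that FastMKS uses for pruning.

### 2.1 Characterizing the hardness

The constant $\gamma$ of [1] is the least number such that, in every direction of the feature space and for every $\Delta$, the objects projecting within $\Delta$ of a given object can be covered by $\gamma$ balls of radius $\Delta$. Suppose the vectors $\varphi(r)$, $r\in S$, are linearly independent. Then they all have the same projection in some direction, and letting $\Delta\to0$ gives $\gamma=n$. We therefore place the concentration condition on the queries instead.

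**Definition 2.2.** The *gradient concentration constant* of a random query $(F,L)$ is the least $\kappa\ge1$ such that
$$\Pr\left[\nabla F(r)/L\in A\right]\le\kappa\operatorname{vol}(A)$$
for every $r\in S$ and every Borel set $A\subseteq\mathbb R^d$.

This condition concerns one point at a time. It assumes nothing about the joint behavior of $F$ at different points, about gaps between kernel values, or about the layout of $S$.

### 2.2 A necessary condition for a maximizer

Let $\Omega=[-1,2]^d$, and let $V_r$ be the closed Euclidean Voronoi cell of $r\in S$ within $\Omega$.

**Lemma 2.1.** *If $F$ is admissible with bound $L$ and $r$ maximizes $F$ over $S$, then $r+\nabla F(r)/L\in V_r$.*

*Proof.* The point $x=r+\nabla F(r)/L$ lies in $\Omega$. For $w\in S$, smoothness gives
$$0\ge F(w)-F(r)\ge\langle\nabla F(r),w-r\rangle-\tfrac L2\|w-r\|^2=\tfrac L2\left(\|x-r\|^2-\|x-w\|^2\right).\qquad\square$$

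The expected number of objects satisfying this condition is at most $\kappa\sum_r\operatorname{vol}(V_r)=3^d\kappa$. So there are few candidates, and the task is to find them.

Two things stand in the way. The Voronoi diagram may have complexity $n^{\lceil d/2\rceil}$, with very thin cells. Also, this is not a point location problem, since each cell is tested against a different point $r+\nabla F(r)/L$. We need to group the cells so that one gradient can rule out a whole group.

## 3 Indexing with section trees

For $r\in S$, let
$$g_r(x)=\|x-r\|^2-\min_{w\in S}\|x-w\|^2,\qquad Z_r(t)=\{x\in\Omega: g_r(x)\le t\}.$$
The function $g_r$ is a maximum of affine functions, so it is convex. It is nonnegative and vanishes at $r$. The *section* $Z_r(t)$ is thus a convex set containing $Z_r(0)=V_r$.

**Lemma 3.1.** *Let $r\in S$ and $t\ge0$.*

1. *For $\lambda\ge1$, we have $Z_r(\lambda t)-r\subseteq\lambda\,(Z_r(t)-r)$.*
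2. *If $t\le1$, then $Z_r(t)$ contains the ball of radius $\sqrt t$ about $r$.*
3. *If $w\in S\cap Z_r(t)$, then $\|w-r\|\le\sqrt t$.*

*Proof.* Part 1 follows from convexity and $g_r(r)=0$. Part 2 holds because $g_r(x)\le\|x-r\|^2$ and the ball lies in $\Omega$. Part 3 holds because $g_r(w)=\|w-r\|^2$. $\square$

Parts 2 and 3 are the reason for using sections. A section may be long and thin, but the objects inside it are no farther from $r$ than its inradius. A change of gradient between two of these objects therefore fits inside a bounded dilate of the section.

A *section tree* is a rooted tree whose leaves store the objects of $S$, one each. The root is at level $0$. The remaining nodes are called *inner*, and they lie at levels $1,\dots,J$, where $J=\lceil\log_\Lambda n\rceil$. An inner node may be childless. It stores an object $p$, a number $t\in(0,1]$, and a parallelotope $B$ centered at the origin. The following invariants hold, with constants $C\ge6$ and $\Lambda\ge2$ depending only on $d$.

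- **Bounding.** At each inner node, $Z_p(t)\subseteq p+B$.
- **Covering.** If the leaf $r$ lies below an inner node, then $V_r\subseteq Z_p(Ct)$.
- **Packing.** Level $j$ has $O(\Lambda^j)$ inner nodes, each with $\operatorname{vol}(B)=O(\Lambda^{-j})$. Moreover $\sum_{r\in S}\Lambda^{-j(r)}=O(1)$, where $j(r)$ is the level of the parent of leaf $r$.

The packing invariant implies that the tree has size $O(n)$.

**Theorem 3.1.** *Every set $S\subset[0,1]^d$ of $n$ points has a section tree, and a Las Vegas algorithm builds one in $O(n\log^2n)$ expected time.*

The proof is in Appendix A. It grows all sections to a common volume and selects representatives greedily, in decreasing order of $t$. The Voronoi diagram is never computed.

## 4 Branch-and-bound algorithm

**Bounding the gradient.** FastMKS discards a subtree when the kernel value at its representative is too small. We discard a subtree when the gradient at its representative is too large, as measured by the shape $B$.

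**Theorem 4.1.** *Let $F$ be admissible with bound $L$, and suppose that a maximizer of $F$ over $S$ lies below the inner node $(p,t,B)$. Then every vector $y$ with $\|y-\nabla F(p)/L\|\le\sqrt t$ lies in $2C\cdot B$.*

*Proof.* Let $r$ be that maximizer and let $x=r+\nabla F(r)/L$. By Lemma 2.1 and the covering invariant, both $x$ and $r$ lie in $V_r\subseteq Z_p(Ct)$. Lemma 3.1(1) and the bounding invariant give $x-p\in CB$. Lemma 3.1(3) gives $\|r-p\|\le\sqrt{Ct}$. Now write
$$y=(x-p)+(p-r)+\frac{\nabla F(p)-\nabla F(r)}{L}+\left(y-\frac{\nabla F(p)}L\right).$$
The last three terms have total length at most $(2\sqrt C+1)\sqrt t$. By Lemma 3.1(2), $B$ contains the ball of radius $\sqrt t$ about the origin. Hence $y\in(C+2\sqrt C+1)B\subseteq2CB$. $\square$

A suitable $y$ can be computed from $d+1$ kernel values. Take difference quotients of $F/L$ at $p$ with step $s=\sqrt t/(2d)\le1/2$, moving along each axis in a direction that stays in the cube. Each coordinate has error at most $s/2$, so the total error is at most $\sqrt t$.

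**Algorithm 1: Search$(F,L)$**

1. Put the children of the root on a stack.
2. While the stack is nonempty, remove a node.
   - If it is a leaf $r$, evaluate $F(r)$.
   - If it is an inner node $(p,t,B)$, compute $y$ as above. If $y\in2CB$, the node *passes* and its children are put on the stack.
3. Return the best leaf evaluated.

**Theorem 4.2.** *For every admissible query, Algorithm 1 evaluates every maximizer of $F$ over $S$. In particular its answer is exact.*

*Proof.* By Theorem 4.1, every inner ancestor of a maximizer passes. $\square$

## 5 Runtime analysis

**Theorem 5.1.** *Fix a section tree on $S$. For every random admissible query with gradient concentration constant at most $\kappa$, where $1\le\kappa\le n$, Algorithm 1 takes expected time*
$$O\!\left(\kappa\log\frac{2n}{\kappa}\right).$$
*On every query it takes time $O(n)$.*

*Proof.* Each visited node costs $O(1)$, which gives the second claim.

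Suppose the inner node $(p,t,B)$ at level $j$ passes. Since $B$ contains the ball of radius $\sqrt t$, we have $\nabla F(p)/L\in(2C+1)B$. By Definition 2.2 and the packing invariant, this event has probability $O(\kappa\Lambda^{-j})$. The same bound holds trivially for the root, which we regard as always passing.

A node is visited only if its parent passes. The expected number of visited leaves is therefore
$$O\Big(\kappa\sum_{r\in S}\Lambda^{-j(r)}\Big)=O(\kappa).$$
The expected number of visited inner nodes at level $j+1$ is
$$O(\Lambda^{j+1})\cdot O\!\left(\min\{1,\kappa\Lambda^{-j}\}\right)=O\!\left(\min\{\Lambda^j,\kappa\}\right).$$
The levels with $\Lambda^j\le\kappa$ contribute a geometric sum of size $O(\kappa)$. At most $1+\log_\Lambda(n/\kappa)$ levels remain, and each contributes $O(\kappa)$. $\square$

The tree does not depend on the kernel, and the algorithm does not know $\kappa$. The bound holds for all kernels and query distributions simultaneously.

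**Optimality.** An *exact oracle algorithm* may preprocess $S$ without limit and may request $F$ and $\nabla F$ at any points of the cube. For every outcome of its coin flips, it must return a maximizer whenever $F$ is admissible with the given bound.

**Theorem 5.2.** *For every $d\ge1$, every sufficiently large $n$, and $36\le\kappa\le n$, there are a set $S$ of $n$ points and a random admissible query with gradient concentration constant at most $\kappa$ on which every exact oracle algorithm makes $\Omega(\kappa\log(2n/\kappa))$ requests in expectation.*

The proof is in Appendix B. Taking $\kappa=n$ shows that smoothness alone does not beat a linear scan, so some assumption on the queries is necessary.

## 6 Kernels with logarithmic query time

The constants in Corollaries 6.1 and 6.2 may depend on the kernel, but never on $S$.

**Mercer kernels.** Call a Mercer kernel *smooth and nondegenerate* if its feature map $\varphi$ is $C^2$ on $[0,1]^d$ and has an injective differential at every point. Examples are the linear, Gaussian, rational quadratic and inhomogeneous polynomial kernels, and their sums.

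**Corollary 6.1.** *For every smooth nondegenerate Mercer kernel there are points $z_1,\dots,z_M$, depending only on the kernel, with the following property. For every $S$, every query $q$ and every $\sigma>0$, the exact answer to the perturbed query*
$$\varphi(q)+\sigma\sum_{i=1}^M\xi_i\,\varphi(z_i),\qquad\xi\text{ uniform in }[-1,1]^M,$$
*is found in expected time $O\big((1+\sqrt{\mathcal K(q,q)}/\sigma)^d\log n\big)$.*

*Proof.* Fix $r\in[0,1]^d$ and $v\ne0$. The vector $D\varphi(r)v$ is nonzero and lies in the closed span of the feature vectors of the cube. So $\langle v,\nabla_r\mathcal K(z,r)\rangle=\langle\varphi(z),D\varphi(r)v\rangle$ is nonzero for some $z$. Hence the vectors $\nabla_r\mathcal K(z,r)$ span $\mathbb R^d$.

By continuity and compactness, there are finitely many points $z_i$ and a constant $c_0>0$ such that, at every $r$, some $d$ of the vectors $\nabla_r\mathcal K(z_i,r)$ have determinant at least $c_0$ in absolute value.

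The function $F=\mathcal K(q,\cdot)+\sigma\sum_i\xi_i\mathcal K(z_i,\cdot)$ costs $M+1$ kernel evaluations. It is admissible with a bound $L=O(\sqrt{\mathcal K(q,q)}+\sigma)$ that does not depend on $\xi$. At a given $r$, condition on all coordinates of $\xi$ except the $d$ chosen ones. Then $\nabla F(r)/L$ has density at most $(L/2\sigma)^d/c_0$. Apply Theorem 5.1. $\square$

**Unperturbed random queries.** The next result needs neither symmetry nor positive definiteness.

**Corollary 6.2.** *Let $Q\subset\mathbb R^D$ be compact, and let $\mathcal K$ be $C^2$ on a neighborhood of $Q\times[0,1]^d$. Suppose that the mixed Hessian $\nabla_q\nabla_r\mathcal K$ has rank $d$ on $Q\times[0,1]^d$. If $q\in Q$ has density at most $\rho$, then for every $S$ the expected query time is $O((1+\rho)\log n)$.*

*Proof.* By compactness, one bound $L$ is admissible for all $q\in Q$. At any $(q_0,r_0)$, choose $d$ coordinates of $q$ for which the corresponding block $H$ of the mixed Hessian is invertible. On a small box around $(q_0,r_0)$, this block stays within $\frac12\|H^{-1}\|^{-1}$ of $H$.

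Within the box, fix $r$ and the other coordinates of $q$. The map from the chosen coordinates to $\nabla_r\mathcal K(q,r)$ is then injective, with Jacobian at least $2^{-d}|\det H|$. By change of variables and Fubini's theorem, the box contributes $O(\rho\operatorname{vol}(A))$ to $\Pr[\nabla F(r)/L\in A]$. Finitely many boxes cover $Q\times[0,1]^d$, so $\kappa=O(1+\rho)$. $\square$

One example is a sum of Gaussians with different shapes,
$$\mathcal K(q,r)=\sum_i\exp\left(-\tfrac12u^{\top}A_iu\right),\qquad u=q-r,$$
where the $A_i$ are positive definite and $u^\top A_iu<1$ on the domain. The mixed Hessian of each term is a positive multiple of $A_i-A_iuu^\top A_i$, which is positive definite. This kernel has infinite rank and $\gamma=n$ on every dataset.

**Arbitrary smooth similarities.** With a random linear term, no nondegeneracy is needed.

**Corollary 6.3.** *Let $F_0$ be any function admissible with bound $L_0$, and let $\xi$ be uniform in $[-\sigma,\sigma]^d$. For every $S$, the exact maximizer of $F_0(r)+\langle\xi,r\rangle$ over $S$ is found in expected time $O((1+L_0/\sigma)^d\log n)$.*

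*Proof.* Take $L=L_0+\sigma$. The normalized gradient has density at most $(L/2\sigma)^d$. $\square$

## 7 Offsets and top-$k$ search

**Offsets.** Scores often include a term $b_r$ that depends on the object in an arbitrary way. Suppose that $L$ is the same for all queries and that we wish to maximize $F(r)+b_r$.

Since $F$ varies by at most $dL$ on the cube, we may discard every object whose offset is more than $dL$ below the largest. After a common shift, the other offsets have the form $b_r=dLz_r$ with $z_r\in[0,1]$. Index the points $(r,z_r)\in[0,1]^{d+1}$.

At query time, draw $\lambda$ uniformly from $[\frac12,1]$ and search with $\lambda(F(r)+dLz)$. This function has the desired maximizers and is admissible with bound $dL$. Its normalized gradient is $(\lambda\nabla F(r)/(dL),\lambda)$, which has density at most $2(2d)^d\kappa$. So the bound of Theorem 5.1 continues to hold.

**Top-$k$ search.**

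**Theorem 7.1.** *With $O(n\log n)$ space, the $k$ best objects can be reported in order, for any $k$, in expected time $O(\kappa k\log^2n)$.*

*Proof.* Break ties by a fixed order on $S$, which Theorem 4.2 permits. Permute $S$ at random, halve it recursively into blocks, and build a section tree for each block with at least two objects.

Keep in a heap the winners of disjoint blocks that cover the unreported objects, starting with the block $S$. Repeatedly report the best winner. Replace its block by the siblings along the path from that block down to the winner, and search each of them.

A block $T\ne S$ is searched at most once, and only if its sibling $T'$ contains one of the $k$ best objects. Given $F$ and the contents of $T$, the sibling is a uniformly random subset of the other $n-|T|\ge n/3$ objects. So $T$ is searched with conditional probability at most $3k|T'|/n$.

For any fixed contents, a search of $T$ and its heap operations cost $O(\kappa\log n)$ in expectation over $F$. Finally, $\sum_T|T'|=O(n\log n)$. $\square$

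## 8 Conclusion

For smooth kernels in fixed dimension, the expected oracle cost of exact max-kernel search, in the worst case over datasets and query distributions with a given $\kappa$, is $\Theta(\kappa\log(2n/\kappa))$. One linear-size index attains this bound in running time for every kernel.

The result is asymptotic. Its constants grow quickly with $d$, we have not tested the index experimentally, and discrete objects such as strings are not covered. The dependence on $\kappa$ is optimal, but we do not know whether the exponent of $1/\sigma$ in Section 6 is.

## Appendix A. Section tree construction

We prove Theorem 3.1. Fix the constants
$$a=2d^d,\qquad\eta=\frac{(2d)^{-d}}{4a^2},\qquad A=4a^2(2d)^dd!,\qquad C=2+8dA,$$
and an integer $\Lambda>4a^2C^d$. Put $v_j=\Lambda^{-j}$ and $m=\lceil m_0\log n\rceil$, where $m_0$ is a large constant depending on $d$.

We use John's theorem: every convex body contains an ellipsoid whose dilate by $d$ about its center contains the body.

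### A.1 Three tools

**Sampling.** Round $j$ draws a set $U$ of $3^dm\Lambda^j$ independent uniform points of $\Omega$. Call it *good* if every convex $X\subseteq\Omega$ satisfies
$$\frac{\operatorname{vol}(X)}{av_j}-\eta\ \le\ \frac{|U\cap X|}{m}\ \le\ \frac{a\operatorname{vol}(X)}{v_j}+\eta.\tag{1}$$

We use the relative approximation theorem [16, 17]. For a family of bounded VC dimension, a sample of size $O(\beta^{-1}\log(1/(\beta\delta)))$ has the following property with probability $1-\delta$: the empirical frequency of every set of probability $\pi$ differs from $\pi$ by at most $\frac12\max\{\pi,\beta\}$.

Apply it to ellipsoids, with $\beta=2\eta v_j/3^d$ and $\delta=1/(2J)$. Comparing $X$ with its inner and outer John ellipsoids gives (1). (A set with empty interior lies in ellipsoids of arbitrarily small volume.) For large $m_0$, all $J$ samples are therefore good with probability at least $1/2$.

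For a good sample and convex $X\subseteq\Omega$, inequality (1) gives
$$|U\cap X|\ge m\ \Rightarrow\ \operatorname{vol}(X)\ge\frac{v_j}{2a},\qquad|U\cap X|\le m\ \Rightarrow\ \operatorname{vol}(X)\le2av_j.\tag{2}$$

The positive level sets of $g_r$ have measure zero, because $g_r$ is convex with minimum $0$. Almost surely, then, the positive values of $g_r$ on $U$ are distinct. We assume this below.

**Enclosing boxes.**

**Lemma A.1.** *Let $Y\ni r$ be a full-dimensional polytope given by $h$ inequalities. In $O(h)$ time we can find an origin-centered parallelotope $B$ with $Y\subseteq r+B$ and $\operatorname{vol}(B)\le2^dd!\operatorname{vol}(Y)$.*

*Proof.* We use a standard greedy procedure. For $i=1,\dots,d$, choose a nonzero linear form $f_i$ vanishing on $b_1,\dots,b_{i-1}$, and let $b_i$ maximize $|f_i|$ over $Y-r$. This takes $2d$ linear programs, each solvable in $O(h)$ time [18].

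Let $B=\{y:|f_i(y)|\le|f_i(b_i)|\text{ for all }i\}$, which contains $Y-r$. The matrix $(f_i(b_l))$ is triangular with nonzero diagonal, so $\operatorname{vol}(B)=2^d|\det(b_1,\dots,b_d)|$. This equals $2^dd!$ times the volume of a simplex contained in $Y-r$. $\square$

**Widths.**

**Lemma A.2.** *Let $E\subseteq X$ be convex bodies with $\operatorname{vol}(X)\le A\operatorname{vol}(E)$. The oscillation of an affine function on $X$ is at most $dA$ times its oscillation on $E$.*

*Proof.* Assume the function is nonconstant, and let $w_E$ and $w_X$ be the widths in the direction of its gradient. Let $s$ be the largest $(d-1)$-volume of a slice of $X$ orthogonal to that direction. Then $\operatorname{vol}(E)\le sw_E$. The two cones from that slice to the extreme points of $X$ give $\operatorname{vol}(X)\ge sw_X/d$. $\square$

### A.2 The algorithm

Initially every object is *active* and hangs as a leaf from the root, with $t_r^0=C$. The *region* of an inner node $(p,t,B)$ is $p+CB$, and the region of the root is $\Omega$. Round $j=1,\dots,J$ has four steps.

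1. **Locate the samples.** Draw $U$. Send each $u\in U$ down the current tree, passing it to the children of every reached node whose region contains it. Let $U_r$ be the set of samples reaching leaf $r$. Let $w(u)$ be the object nearest to $u$ among the leaves it reaches. We show below that $w(u)$ is a nearest neighbor of $u$ in $S$, so $g_r(u)=\|u-r\|^2-\|u-w(u)\|^2$ is known.

2. **Choose thresholds.** For each active $r$, let $t_r^j$ be the $m$-th smallest value of $g_r$ on $U_r$. Abort if this value does not exist or if $t_r^j>t_r^{j-1}/C$. If $t_r^j=0$, then $r$ becomes inactive, and its leaf stays where it is for good.

3. **Enclose the sections.** For each $r$ that is still active, let $Y_r$ be the intersection of the regions of its ancestors with the halfspaces
$$\|x-r\|^2-\|x-w(u)\|^2\le t_r^j,\qquad u\in U_r.$$
Compute $B_r$ from $Y_r$ by Lemma A.1.

4. **Select leaders.** Process the active objects in nonincreasing order of $t_r^j$. At the start, no sample has an owner. When processing $r$, test each owner $p$ of a sample in $Z_r(t_r^j)$ for the inequality
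$$\max_{x\in r+B_r}\left(\|x-p\|^2-\|x-r\|^2\right)\le(C-1)\,t_p^j.\tag{3}$$
   - If some $p$ satisfies (3), move leaf $r$ under the level-$j$ node of $p$.
   - Otherwise $r$ becomes a *leader*. Create the level-$j$ node $(r,t_r^j,B_r)$ under the current parent of leaf $r$, and move the leaf under this new node. Then $r$ becomes the owner of all unowned samples in $Z_r(t_r^j)$.

We also abort if the time exceeds the budget established below, or if the finished tree violates the packing invariant with the constants established below. The latter can be checked in $O(n)$ time. After an abort we start again.

### A.3 Correctness

The following statement holds after every completed round, whatever the samples are:

> If leaf $r$ lies below the inner node $(p,t,B)$, and $t_r$ is the last positive threshold of $r$, then $Z_r(t_r)\subseteq Z_p(Ct)$. Moreover $Z_p(t)\subseteq p+B$ at every inner node.

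Assume it holds before round $j$. By Lemma 3.1(1), the sets $V_r\subseteq Z_r(t_r)$ lie in the regions of all ancestors of $r$. Hence each sample reaches its nearest neighbor in $S$, as claimed in step 1. Also, each sample in $Z_r(t_r^{j-1})$ reaches the active leaf $r$.

Since $t_r^j\le t_r^{j-1}$, we get $Z_r(t_r^j)\subseteq Y_r\subseteq r+B_r$. Since $0<t_r^j\le1$, Lemma 3.1(2) shows that $Y_r$ is full-dimensional.

Suppose $r$ is moved under $p$ because of (3). The function in (3) equals $g_p-g_r$, and $t_r^j\le t_p^j$. So $g_p\le Ct_p^j$ on $Z_r(t_r^j)$. The same holds trivially if $r=p$ is a leader. Together with step 2, this gives
$$Z_r(t_r^j)\subseteq Z_p(Ct_p^j)\subseteq Z_p(t_p^{j-1}).$$
The ancestors of the new node of $p$ are the former ancestors of leaf $p$, so the statement is preserved. It implies the bounding and covering invariants.

### A.4 Packing

Assume now that all samples are good. We argue by induction on $j$.

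*Step 2 does not abort.* Let $\tau$ be the $m$-th smallest value of $g_r$ on all of $U$. We claim that $\tau\le t_r^{j-1}/C$. This is clear if $\tau=0$. If $\tau>0$, then $Z_r(\tau)$ contains exactly $m$ samples, so by (2)
$$\frac{v_j}{2a}\le\operatorname{vol}Z_r(\tau)\le2av_j.\tag{4}$$

For $j=1$, the upper bound in (4) is less than $d^{-d}$, and hence less than the volume of the unit ball. Lemma 3.1(2) then gives $\tau\le1$.

For $j>1$, suppose $t_r^{j-1}<C\tau$. Lemma 3.1(1) and (4) for the previous round give
$$\frac{v_{j-1}}{2a}\le\operatorname{vol}Z_r(t_r^{j-1})\le C^d\cdot2av_j,$$
which contradicts the choice of $\Lambda$.

This proves the claim. All samples of $Z_r(\tau)$ therefore reach $r$, and so $t_r^j=\tau$.

*The boxes are small.* A sample $u\in Y_r$ belongs to $U_r$ and satisfies its own halfspace constraint. Hence it lies in $Z_r(t_r^j)$. So $Y_r$ contains exactly $m$ samples, and (2) and Lemma A.1 give
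$$\operatorname{vol}(B_r)\le2^dd!\cdot2av_j.\tag{5}$$

*There are few leaders.* Drop the superscript $j$. Let $E$ be the inner John ellipsoid of $Z_r(t_r)$, and let $E'$ be $E$ shrunk by a factor of $2$ about its center. By (4), $\operatorname{vol}(E)\ge d^{-d}v_j/(2a)$. Then (5) gives $\operatorname{vol}(B_r)\le A\operatorname{vol}(E)$, and (1) shows that $E'$ contains at least $\eta m$ samples.

Suppose that a sample $u\in E'$ already has an owner $p$ when $r$ is processed. We show that $p$ satisfies (3).

We have $t_p\ge t_r$ and $g_p(u)\le t_p$. The affine function $\alpha=g_p-g_r$ satisfies $\alpha\ge-t_r$ on $E$ and $\alpha(u)\le t_p$. Let $\omega$ be its oscillation on $E$. On $E'$ it exceeds its minimum over $E$ by at least $\omega/4$. Thus
$$\omega/4\le t_p+t_r\le2t_p.$$
By Lemma A.2, its oscillation on $r+B_r$ is at most $8dAt_p$. Hence $\alpha\le(1+8dA)t_p=(C-1)t_p$ on $r+B_r$, which is (3).

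So if $r$ becomes a leader, all samples in $E'$ were unowned, and $r$ acquires at least $\eta m$ of them. The number of leaders is at most $|U|/(\eta m)=3^d\Lambda^j/\eta$.

*The leaves.* If $r$ becomes inactive in round $j$, then $V_r$ contains at least $m$ samples and $j(r)=j-1$. By (2), $\Lambda^{-j(r)}\le2a\Lambda\operatorname{vol}(V_r)$. The Voronoi cells have total volume $3^d$. Every object that stays active to the end has $\Lambda^{-j(r)}=\Lambda^{-J}\le1/n$. Therefore
$$\sum_{r\in S}\Lambda^{-j(r)}\le2a\Lambda3^d+1.$$
This completes the packing invariant.

### A.5 Running time

Again assume that the samples are good. In round $j$, a node whose parent has level $i<j$ is reached by $O(m\Lambda^{j-i})$ samples, by (1) and (5).

Using the packing bounds, step 1 spends $O(m\Lambda^j)$ time on each level of inner nodes and $O(m\Lambda^j)$ on all inactive leaves together. It spends $O(m)$ on each active leaf.

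Each $Y_r$ has $O(m+j)$ constraints, and each test (3) takes $O(1)$ time. So steps 2–4 take $O(n\log n)$ time, including sorting.

The total is
$$\sum_{j\le J}O\!\left(mj\Lambda^j+n\log n\right)=O(n\log^2n).$$
Each attempt succeeds with probability at least $1/2$, which proves Theorem 3.1. $\square$

## Appendix B. Proof of Theorem 5.2

The hard function has many peaks of equal height, each at a hidden position. An exact algorithm must locate almost all of them.

**One hidden peak.** Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Let $\varepsilon\le1/3$ be a small positive constant and put $\ell_j=(\varepsilon/2)^j$. For independent uniform signs $s_1,\dots,s_h$, define
$$c_0=0,\qquad c_{j+1}=c_j+s_{j+1}\varepsilon\ell_j,\qquad I_j=[c_j-\ell_j,\,c_j+\ell_j].$$
The two possible intervals $I_{j+1}$ are disjoint and lie in the middle half of $I_j$. On $[-1,1]$, let
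$$\Psi(z)=-z^2+\sum_{j=0}^{h-1}\chi\!\left(\frac{z-c_j}{\ell_j}\right)\left[(z-c_j)^2-(z-c_{j+1})^2\right].$$

The $j$-th bracket is affine, with slope $\pm2\varepsilon\ell_j$ and absolute value at most $3\varepsilon\ell_j^2$ on $I_j$. So the $j$-th summand has second derivative $O(\varepsilon)$. That derivative vanishes outside $I_j$ and on the middle half of $I_j$, so at each point at most one summand contributes to it. For small $\varepsilon$ we get $-3\le\Psi''\le-1$.

On $I_h$ the sum telescopes, giving $\Psi(z)=-(z-c_h)^2$. Outside $I_j$, the values of $\Psi$ and $\Psi'$ depend only on $s_1,\dots,s_j$.

**Many peaks.** Set $\Psi(z)=(z-2)^2-2$ on $[1,3]$. Extend $\Psi$ to $\mathbb R$ by repeating the construction on each interval $[4i-1,4i+3]$, with fresh signs. Then $\Psi$ is $C^1$, with $\Psi\le0$ and $|\Psi'|\le2$, and $1\le|\Psi''|\le3$ almost everywhere.

Fix a constant $M\ge2$ with $8\|\chi''\|_\infty\le M^2$. Put
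$$N=\min\left\{\lfloor\kappa/12\rfloor,\ \lfloor(n-1)/(4M)\rfloor\right\},\qquad\delta=\frac{4N}{n-1}.$$
For large $n$ we have $N\ge3$, $N=\Theta(\kappa)$ and $M\delta\le1$. Let $h\ge0$ be the largest integer with $\ell_h\ge M\delta$. Then $h+1=\Omega(\log(2n/\kappa))$.

Let $S$ consist of the points $(i/(n-1),0,\dots,0)$ for $0\le i<n$, and let
$$F(r)=\frac{\Psi(4Nr_1+\zeta)}{64N^2}+\sum_{i=2}^d\theta_ir_i.$$
Here $\zeta$ is uniform in $[0,4]$, each $\theta_i$ is uniform in $[0,1]$, and all random choices are independent. The function $F$ is admissible with $L=1$.

Fix $r$ and the signs. The point $z=4Nr_1+\zeta$ is uniform on an interval of length $4$, which splits into at most three pieces on which $\Psi'$ is monotone. So $\Psi'(z)$ has density at most $3/4$. Hence $\nabla F(r)=(\Psi'(z)/(16N),\theta_2,\dots,\theta_d)$ has density at most $12N\le\kappa$.

**Almost every peak must be visited.** In the coordinate $z$, the objects are spaced $\delta$ apart, and their range contains at least $N-1$ of the intervals $[4i-1,4i+1]$. Suppose that the innermost interval $I_h$ of one of these contains neither a request nor the returned object.

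Choose an object $z_0$ within $\delta$ of the center of $I_h$, and add the bump $2\delta^2\chi(2(z-z_0)/\ell_h)$ to $\Psi$. The bump is supported in $I_h$, and its first two derivatives are at most $1$ in absolute value. So the modified $F$ is still admissible with $L=1$, and the algorithm runs exactly as before with the same coins.

The modified $\Psi$ is positive at $z_0$ and nonpositive at the returned object. This contradicts exactness. The algorithm therefore makes a request inside $I_h$ for at least $N-2$ peaks.

**Each visit is expensive.** Give the algorithm $\zeta$ and $\theta$. On a request at $z$ within a peak's interval $I_0$, also reveal that peak's signs $s_1,\dots,s_j$, where $j$ is the least index with $z\notin I_j$. If there is no such index, reveal all $h$ signs. This information determines the oracle's reply.

Given the past, the unrevealed signs are independent and uniform. After a request reveals one new sign, it reveals the next only if $z$ lies in the interval just selected. That has conditional probability at most $1/2$. So each request reveals at most $2$ new signs in conditional expectation.

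Let $T$ be the number of requests. At least $(N-2)h$ signs are revealed by the end, so $2\,\mathbb E[T]\ge(N-2)h$. Also $T\ge N-2$. Together these give
$$\mathbb E[T]=\Omega(N(h+1))=\Omega(\kappa\log(2n/\kappa)).\qquad\square$$
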